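# Irrevocable online clustering matches the optimal k-means cost with 2^{O(k)} polylog clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Points of $\mathbb R^d$ arrive one at a time, and each must immediately receive a cluster label that never changes. The cost of the resulting partition is its sum of squares about the cluster centroids. Known procedures open more than $k$ clusters and pay a constant multiple of the optimal $k$-means cost. We show that the constant can be one.

Our procedure is randomized and knows only $k$. On any sequence fixed in advance, with probability one and at every time $t$, its cost is at most the optimal $k$-means cost of the points seen so far. Its expected number of clusters is at most $C^k\log^5(t\gamma_t)$ in every dimension, where $\gamma_t$ is the aspect ratio and $C$ is a very large absolute constant. Randomization is necessary: for $k\ge2$ and $T$ unit vectors in high dimension, a deterministic procedure needs order $\sqrt T$ clusters to come within an additive constant of the optimum.

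For bounded sequences of known length, a number of clusters polynomial in $k$ suffices if one accepts either a factor $1+\varepsilon$ or a polynomial dependence on $d$. These last two cost bounds hold in expectation, with a small additive term.

## 1 Introduction

In the theory of individual sequences, a procedure is compared with the best fixed decision in hindsight, on every input and with leading constant one [7]. Loustau [19] brought this standard to clustering. His forecaster announces a codebook $\hat{\mathbf c}_t$, receives $x_t\in\mathbb R^d$ and pays $\ell(\hat{\mathbf c}_t,x_t)$, where
$$\ell(\mathbf c,x)=\min_j|x-c_j|^2 .$$
For bounded data in fixed dimension, he obtains a regret of order $k\sqrt T\log T$ against codebooks with $k$ centers. The purpose of the game is to summarize the sequence with few clusters, and the bound falls short of this purpose in two ways. It counts the centers of the comparator but not those of the forecaster. Moreover, the codebook is redrawn at each trial, so no cluster persists.

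Here we require an actual clustering. At trial $t$, the procedure sees $x_t$ and either adds it to an existing cluster or opens a new one. The decision is final. This builds a partition $\mathcal P_t$ of $\{1,\dots,t\}$, whose cost is
$$W(\mathcal P_t)=\sum_{I\in\mathcal P_t}\ \min_{v\in\mathbb R^d}\sum_{s\in I}|x_s-v|^2 .$$
For a set $I$ of trials, let $L_k(I)=\min_{\mathbf c\in\mathbb R^{dk}}\sum_{s\in I}\ell(\mathbf c,x_s)$, and write $L_k(t)$ when $I=\{1,\dots,t\}$. We look for an oracle inequality with leading constant one and no remainder:
$$W(\mathcal P_t)\le L_k(t)\qquad\text{for all }t. \tag{1.1}$$

One cluster per point achieves (1.1) and summarizes nothing. With only $k$ clusters, no bounded ratio is possible, even for $k=2$ on the line [18]. The question is how many clusters (1.1) takes.

As an illustration, consider a shop that assigns each new customer to a segment on the first visit, and designs one product per segment at the end of the season. Inequality (1.1) says that the customers are served as well as by the best $k$ segments drawn up with the whole season in view.

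This model is the one of Liberty, Sriharsha and Sviridenko [18]. Adapting Meyerson's rule for facility location [20], they use $k$ times a product of two logarithms many clusters. Their expected cost is $O(L_k(T))$ given the horizon and a lower bound on the optimum, and $O(L_k(T)\log T)$ otherwise. Bhaskara and Ruwanpathirana [5] improve the logarithmic ratio to a constant. These analyses measure distances to sampled data points, which in high dimension can lose a factor close to two even for $k=1$. We know of no earlier result with ratio one and polylogarithmically many clusters in unbounded dimension, even for $k=2$.

The prediction game has been studied further in [17, 8, 14], with regret bounds that grow polynomially in $T$. In particular, [14] assigns points in a low-dimensional projection and keeps centroids in the full space, as we do. For experts and linear losses, [3] shows that a second proposal can make the regret bounded.

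Our main result, Theorem 2, gives (1.1) with probability one and with $C^k\log^5(t\gamma_t)$ clusters in expectation. The only assumption is that the sequence does not depend on the random choices of the procedure. Proposition 2 shows that neither this assumption nor the randomization can be removed.

The difficulty lies in high dimension. There the best $k$ clusters may explain a vanishing fraction of the variance, so a $(1+\varepsilon)$-approximation can miss everything they explain. We work instead at the scale $\theta$ of the $K$-th eigenvalue of the data, where $K$ is a large multiple of $k$. Quantizing the leading $K$ principal coordinates loses $O(k\theta)$ against the optimum, although their subspace is rarely updated, because the final centroids correct for its rotation. Quantizing $K$ further coordinates, chosen at random, gains order $K\theta$ with constant probability whenever the first coordinates miss that much. Finally, we choose $\theta$ proportional to the advantage accumulated so far, so that the advantage never becomes negative.

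Several tools are borrowed. The spectral relaxation of $k$-means is classical [10]. Adding a direction when a residual eigenvalue reaches a threshold comes from online PCA [6, 15], where linear decoders chosen in hindsight also appear [4]. Sampling candidates with probabilities exponential in their score follows [2]. We also use grids refined by counts [12], unbiased rounding [1] and proportional betting [16].

Section 2 treats bounded sequences with known horizon, and Section 3 removes both restrictions. Section 4 returns to the game and the Gibbs measures of [19]. Section 5 discusses what remains open, and Section 6 contains the deferred proofs.

## 2 Main results

Throughout, $C$ denotes absolute constants, and projectors are orthogonal. The *scatter matrix* of vectors $x_t$ is $\sum_t x_tx_t^\top$. For $A\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, Ky Fan's principle gives
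$$\sigma_r(A):=\sum_{i\le r}\lambda_i=\max_{\operatorname{rank}Q\le r}\operatorname{tr}QA,\qquad \phi_\mu(A):=\sum_i(\lambda_i-\mu)_+=\max_Q\operatorname{tr}Q(A-\mu I),$$
where $Q$ ranges over projectors. Adding $xx^\top$ to $A$ increases $\phi_\mu(A)$ by an amount in $[0,|x|^2]$. If $I,I'$ are disjoint and $A$ is the scatter matrix of $(x_t)_{t\in I}$, then
$$L_k(I\cup I')\ge L_k(I)+L_k(I'),\qquad L_k(I)\ge\operatorname{tr}A-\sigma_k(A). \tag{2.1}$$
The second bound follows by projecting on the span of the centers.

A *decoder* is a family $(\hat x_t)$ that is constant on each cluster. Every decoder satisfies $W\le\sum_t|x_t-\hat x_t|^2$, even if it is chosen in hindsight.

### 2.1 The algorithm

In this section there are at most $T$ points, with $T\ge2$ and $|x_t|\le R$, and a tolerance $0<\delta\le R^2$ is given. Fix $\kappa=10^{-9}$ and $K=k/\kappa$. By adding zero coordinates, assume $d>K$.

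The sequence is cut into *epochs*, epochs into *stages*, and stages into *blocks*. An epoch ignores all earlier points and uses new labels. It has a scale $\theta>0$, from which we set
$$h=\lceil\log_2(2T+TR^2/\theta)\rceil,\quad \tau=\frac{\theta}{128Kh^2},\quad M=128K^2h^3(10/\kappa)^K,\quad \beta=\frac{\kappa^2K\theta}{M}.$$
Let $A$ be the scatter matrix of the points of the epoch seen so far.

**Stages.** When a stage opens, set $A_0=A$ and let $P$ project on $K$ leading eigenvectors of $A_0$. A new point $x_t$ joins the stage if the scatter matrix $\Delta$ of the stage, with $x_t$ included, satisfies
$$\Delta\preceq\tfrac14(A_0+8\theta I). \tag{2.2}$$
Otherwise $x_t$ is a *separator*. It gets a label of its own and belongs to no stage, and a new stage and block open after it. For points of a stage, put $y_t=Px_t$ and $z_t=x_t-y_t$. Let $B$ be the scatter matrix of the $z_t$ of the stage so far.

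**Blocks.** For integers $J\ge h$, define
$$F_J(B)=\sum_{a=0}^h2^{-a}\phi_{(J-a)\tau}(B).$$
When a block opens, set $B_0=B$ and choose $J\ge h+1$ minimizing $F_J(B_0)+K\tau J$. Each point of the stage joins the current block, and we call $F_J(B)-F_J(B_0)$ the *progress* of the block.

A point that takes the progress above $K\tau$ is *terminal*. It gets a label of its own, and a new block opens after it. The other points of the block are *regular*. The label of a regular point consists of its block, a cube describing $y_t$, and a random code describing $z_t$.

**The cube.** Identify the range of $P$ with $\mathbb R^K$. Each block uses its own nested dyadic grids, where cubes of level $q=0,\dots,h$ have diameter $r_q=2^{-q}\sqrt\beta$. A cube of level $q$ is *full* once $4^q$ points have been assigned to it. Assign $y_t$ to the largest cube that contains it and is not yet full. Such a cube exists because $4^h>T$. Let $\tilde y_t$ be its center. For terminal points put $\tilde y_t=y_t$.

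**The code.** Number the regular points of the block $1,2,\dots$, and set $z(s)=z_{\lceil s\rceil}$ and $B(s)=B_0+\int_0^s z(u)z(u)^\top du$.

The *scan at threshold $\mu>0$* builds orthonormal vectors $p_1,p_2,\dots$ with birth times $0\le b_1\le b_2\le\cdots$. Let $\Pi$ project on the orthogonal complement of the vectors already born. Whenever $\Pi B(s)\Pi$ has an eigenvalue at least $\mu$, a leading unit eigenvector is born and $\Pi$ is updated. The coefficients
$$w_{tj}=\langle p_j,z_t\rangle\int_{t-1}^t\mathbf 1\{s\ge b_j\}\,ds$$
are known at trial $t$. They vanish for vectors not yet born.

For each $a=0,\dots,h$, run the scan at threshold $(J-a)\tau$ and group its vectors into consecutive *batches* of $K$. When the first vector of a batch is born, allot to that batch the next unused subinterval of $[0,1]$ of length $2^{-a}/8$. Lemma 2 shows that there is room. A uniform variable on $[0,1]$, drawn when the block opens, *selects* the batch whose interval contains it, if any.

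Let $w_t\in\mathbb R^K$ be the coefficients of $z_t$ on the selected batch, with $w_t=0$ while no batch is selected. Let $r$ be the smallest number of the form $2^q\sqrt{\theta/T}$, $q\ge0$ an integer, that is at least $|w_t|$. Round each coordinate of $w_t$ to an adjacent multiple of $r/\sqrt K$, independently and without bias. The result $\tilde w_t$ is the code.

**The gain.** Suppose a block has selected a batch $(p_j)$ from the scan at threshold $\mu$. Let $B_1$ be $B_0$ plus the scatter matrix of its regular $z_t$, and let $V$ be the spectral projector of $B_1$ for the eigenvalues above $\mu$. For its regular points, put
$$\hat z_t=\tfrac14V\sum_j\tilde w_{tj}p_j . \tag{2.3}$$
If no batch is selected, or if the sum of $|z_t|^2-|z_t-\hat z_t|^2$ over these points is negative, use $\hat z_t=0$ instead. For terminal points put $\hat z_t=z_t$. In every case $P\hat z_t=0$. The *gain* of the epoch is
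$$H=\sum_t\big(|z_t|^2-|z_t-\hat z_t|^2\big)\ge0,$$
summed over all its stages.

**End of an epoch.** Let $\Sigma$ be the total progress of the blocks of the epoch. The epoch ends after the first point at which one of the following holds:

- (a) $\lambda_K(A)\ge\theta$;
- (b) $\Sigma\ge K\theta/4$;
- (c) the epoch has $3M$ full cubes in total.

It is a *success* if (a) or (c) holds, or if $H\ge K\theta/600$. The first epoch has $\theta=\delta/K$. We multiply $\theta$ by $1+1/2000$ after a success and by $1-10\kappa$ otherwise.

Given the starting time and the scale of an epoch, its stages, blocks, cubes, scans and ending time are deterministic. Only the selections and roundings are random.

### 2.2 Three lemmas

Consider an epoch at any time up to and including its end. All quantities refer to the points seen so far. The first lemma says that half of the gain from regressing $z_t$ on $y_t$ compensates for keeping $P$ fixed.

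**Lemma 1.** *An epoch has at most $8Kh$ stages. In each of them $B\preceq\frac94\theta I$, and there is a linear map $G$ from the range of $P$ to its kernel, with $\|G\|\le1$, such that*
$$\phi_{8\theta}(A_0+\Delta)-\phi_{8\theta}(A_0)\le\sum_t|y_t|^2+\frac12\sum_t\big(|z_t|^2-|z_t-Gy_t|^2\big).$$
*The sums run over the stage, and the last one is nonnegative.*

Let $S$ be the sum of $\sigma_K(B)$ over the stages. The second lemma bounds what the projectors $P$ miss, and shows that the codes recover a fixed fraction of it.

**Lemma 2.** *The intervals allotted in a block have total length at most one. An epoch has at most $64Kh^2$ blocks, and $S\le K\theta/2$. If it ends with (b), then at its end $\mathbb P(H\ge K\theta/600)\ge10^{-3}$.*

For a codebook $\mathbf c$ with $k$ centers, define the following sums over regular points, each with the projector of its own stage:
$$\mathcal E=\sum_t|y_t-\tilde y_t|^2,\qquad N=\sum_t\min_j|y_t-Pc_j|^2 .$$

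**Lemma 3.** *For every such $\mathbf c$, we have $\mathcal E\le\kappa^2(N+K\theta)$, and (c) implies $N\ge2K\theta$. An epoch uses at most $C^kh^4$ labels.*

The three lemmas are proved in Section 6.

### 2.3 A bound for one epoch

Let $I$ be the trials of the epoch so far and $W$ the cost of their partition. The *advantage* of the epoch is $\Gamma=L_k(I)-W$.

**Proposition 1.** *At all times $\Gamma\ge-10\kappa K\theta$. At the end of a successful epoch, $\Gamma\ge K\theta/2000$. Conditionally on the past, an epoch that reaches its end succeeds with probability at least $10^{-3}$.*

*Proof.* The last claim follows from Lemma 2. For the others, take $\mathbf c$ optimal for $I$ and put $e_t=y_t-\tilde y_t$. We use three decoders, each with $\hat x_t=x_t$ on separators.

*First decoder: $\hat x_t=\tilde y_t$.* It gives $W\le\sum\operatorname{tr}B+\mathcal E$, with the sum over stages. On the other hand,
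$$\ell(\mathbf c,x_t)\ge\min_j|y_t-Pc_j|^2+\min_j|z_t-(I-P)c_j|^2 .$$
Applying (2.1) to the $z_t$ of each stage yields $L_k(I)\ge N+\sum\operatorname{tr}B-S$. Hence $\Gamma\ge N-S-\mathcal E$.

If $N\ge2K\theta$, Lemmas 2 and 3 give $\Gamma\ge K\theta$, and both claims hold. This covers case (c). From now on assume $N<2K\theta$. Then $\mathcal E\le3\kappa^2K\theta$, so
$$\mathcal E\le k\theta/8,\qquad\sqrt{S\mathcal E}\le5k\theta/4 . \tag{2.4}$$

*Second decoder: $\hat x_t=Q\tilde y_t$,* where $Q$ projects on $K$ leading eigenvectors of the current $A$. Within stages,
$$|x_t-\hat x_t|^2=|(I-Q)x_t|^2+|Q(z_t+e_t)|^2 .$$
Since $\sum_t|Qz_t|^2\le S$, we get $W\le\operatorname{tr}A-\sigma_K(A)+(\sqrt S+\sqrt{\mathcal E})^2$. In case (a), inequalities (2.1) and (2.4) therefore give
$$\Gamma\ge(K-k)\theta-K\theta/2-3k\theta\ge K\theta/4 .$$

*Third decoder: $\hat x_t=\tilde y_t+\frac12(G\tilde y_t+\hat z_t)$,* with $G$ from Lemma 1. By orthogonality and convexity,
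$$|x_t-\hat x_t|^2\le|e_t|^2+\tfrac12|z_t-Gy_t+Ge_t|^2+\tfrac12|z_t-\hat z_t|^2 .$$
Fix a stage, and let $U$ project on the range of $G$, which has dimension at most $K$. The last sum in Lemma 1 is nonnegative, so
$$\sum_t|U(z_t-Gy_t)|^2\le\sum_t|Uz_t|^2\le\sigma_K(B).$$
Let $\mathcal E'$ and $H'$ be the contributions of the stage to $\mathcal E$ and $H$. Expanding the middle square and using Cauchy–Schwarz and Lemma 1, we obtain
$$\sum_t|x_t-\hat x_t|^2\le\operatorname{tr}\Delta-\big[\phi_{8\theta}(A_0+\Delta)-\phi_{8\theta}(A_0)\big]-\frac{H'}2+\sqrt{\sigma_K(B)\mathcal E'}+\frac32\mathcal E' .$$
A separator costs nothing and does not decrease $\operatorname{tr}A-\phi_{8\theta}(A)$. Summing over the epoch thus gives
$$W\le\operatorname{tr}A-\phi_{8\theta}(A)-H/2+\sqrt{S\mathcal E}+\tfrac32\mathcal E .$$
Now $\phi_{8\theta}(A)\ge\sigma_k(A)-8k\theta$. With (2.1) and (2.4), this shows that $\Gamma\ge H/2-10k\theta$. The right side is always at least $-10\kappa K\theta$, and it is at least $K\theta/2000$ when $H\ge K\theta/600$. ∎

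### 2.4 The oracle inequality

**Theorem 1.** *Let $k\ge1$, $T\ge2$ and $0<\delta\le R^2$. For any deterministic sequence of at most $T$ points with $|x_t|\le R$, in any dimension, the algorithm of Section 2.1 satisfies with probability one*
$$W(\mathcal P_t)\le L_k(t)+\delta\qquad\text{for all }t.$$
*For each $\eta\in(0,1)$, with probability at least $1-\eta$ it opens at most $C^k\log^5\big(TR^2/(\delta\eta)\big)$ clusters. Its expected number of clusters is at most $C^k\log^5(TR^2/\delta)$.*

*Proof.* By Proposition 1 and induction, the scale of each epoch satisfies
$$K\theta\le\delta+\sum_{\text{earlier epochs}}\Gamma\le\delta+TR^2 . \tag{2.5}$$
The current epoch has $\Gamma\ge-K\theta$. Hence the advantages of all epochs sum to at least $-\delta$ at every time. Costs add over epochs, so (2.1) gives the first claim.

Let $n=\lceil10^8\log(2TR^2/(\delta\eta))\rceil$. Count unfinished or nonexistent epochs as successes. The number of successes among the first $n$ epochs then dominates a binomial variable with parameters $n$ and $10^{-3}$. By Chernoff's bound it is at least $n/2000$, except with probability $e^{-n/8000}\le\eta$.

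On this event, if $n$ epochs had ended, $\log\theta$ would have grown by at least
$$\frac n{2000}\cdot\frac1{2500}-2\cdot10^{-8}n\ge10^{-7}n .$$
This contradicts (2.5), so there are at most $n$ epochs. Each has $\theta\ge2^{-n}\delta/K$, and hence $h\le C(n+\log K)$. Lemma 3 gives the tail bound, and integrating it gives the expectation. ∎

The algorithm never solves a $k$-means problem. Birth times are explicit: if $D=\Pi B(s)\Pi\prec\mu I$ and $v=\Pi z(s)$, the next birth comes after a delay $1/\langle v,(\mu I-D)^{-1}v\rangle$, unless the current trial ends first. Also $J\le h+2+3\theta/\tau$. With exact real arithmetic and eigendecompositions, trial $t$ therefore takes a number of operations polynomial in $t,d,k$ and $\log(TR^2/\delta)$.

For fixed $k$ and $R=\delta=1$, Theorem 1 uses $O(\log^5T)$ clusters. No deterministic procedure comes close.

**Proposition 2.** *Let $k\ge2$. Suppose a deterministic procedure opens at most $m$ clusters on every sequence of $T$ unit vectors of $\mathbb R^{m+1}$. Then on some such sequence,*
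$$W(\mathcal P_T)-L_k(T)\ge\frac{T}{3(m+1)}-m .$$
*In particular, an excess of at most one requires $m\ge\sqrt{T/3}-1$.*

The proof is in the spirit of the lower bound for deterministic online PCA [21]. It applies equally to randomized procedures when the adversary sees past labels.

## 3 Adaptation

Theorem 1 needs $T$ and $R$, and it leaves a remainder $\delta$. All three can be removed. By (2.1), restarting costs nothing beyond the tolerance of the new run. The first few points supply an advantage that pays for all these tolerances.

The adaptive algorithm translates the data so that $x_1=0$ and proceeds as follows.

- Use one cluster per distinct value, up to and including the trial at which the $(k+1)$-th distinct value appears. Let $\delta_0$ be half the smallest squared distance between these values.
- For $r=1,2,\dots$, run the algorithm of Section 2.1 with new labels and with $T_r=2^{2^r}$, $R_r^2=\delta_0T_r$ and $\delta_r=2^{-r}\delta_0$.
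- Pass to the next run when the current one has labelled $T_r$ points, or before labelling a point of norm larger than $R_r$.

Let $\gamma_t$ be the ratio of the largest to the smallest nonzero distance among $x_1,\dots,x_t$, with $\gamma_t=1$ if they all coincide.

**Theorem 2.** *Let $k\ge1$. For any deterministic sequence in any dimension, the adaptive algorithm satisfies with probability one*
$$W(\mathcal P_t)\le L_k(t)\qquad\text{for all }t\ge1 .$$
*Moreover, $\mathbb E|\mathcal P_t|\le C^k\log^5(t\gamma_t)$ for all $t\ge2$.*

Some dependence on $\gamma_t$ is unavoidable. For $k=2$ and $x_t=3^t$, we have $L_2(t)\le\frac98\,9^{t-1}$, whereas adding $x_t$ to an existing cluster costs at least $2\cdot9^{t-1}$. Thus (1.1) forces $t\asymp\log\gamma_t$ clusters.

## 4 Prediction revisited

### 4.1 The game with several proposals

Return to the game of [19], where the codebook is announced before $x_t$ is seen. Run the algorithm of Theorem 1 with $\delta=R^2$. Let $\hat{\mathbf c}_t$ consist of the origin and the centroids of $\mathcal P_{t-1}$.

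**Corollary 1.** *For any deterministic sequence of known length $T\ge2$ with $|x_t|\le R$, in any dimension,*
$$\mathbb E\sum_{t=1}^T\ell(\hat{\mathbf c}_t,x_t)\le L_k(T)+C^kR^2\log^6T .$$
*The largest number of proposals used has expectation at most $C^k\log^5T$.*

For a given $k$, both the regret and the number of proposals are polylogarithmic. Apart from the origin, each proposal is the running mean of a persistent cluster. Unlike the forecaster of [19], this one takes $k$ as an input.

### 4.2 Gibbs measures and large $k$

Gibbs measures on codebooks, as used in [19], also produce partitions if they are sampled lazily as in [13]. This gives a complement to Theorem 1 that is polynomial in $k$. The procedures enumerate a net of codebooks and are not efficient.

**Proposition 3.** *Let $T\ge2$, $0<\delta\le R^2$ and $\varepsilon\in(0,1)$ be given. For each of the following guarantees, some randomized procedure achieves it on every deterministic sequence of $T$ points of $\mathbb R^d$ with $|x_t|\le R$:*

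1. $\mathbb EW(\mathcal P_T)\le(1+\varepsilon)L_k(T)+\delta$ *and* $\mathbb E|\mathcal P_T|\le Ck^2\varepsilon^{-3}\log^3(TR^2/\delta)$;
2. $\mathbb EW(\mathcal P_T)\le L_k(T)+\delta$ *and* $\mathbb E|\mathcal P_T|\le Ck^2d^2\log^4(TR^2/\delta)$.

## 5 Discussion

For fixed $k$ and a sequence chosen in advance, polylogarithmically many clusters compensate entirely for not knowing the future. The guarantee on the cost holds at all times and with probability one. Chance affects only the number of clusters.

We do not know whether ratio one is possible in unbounded dimension with a number of clusters polynomial in $k$ and $\log(t\gamma_t)$. Our factor $C^k$ comes from quantizing $O(k)$ coordinates. By Proposition 3, any obstruction must involve both high dimension and very small relative error.

We have not optimized the exponent five or the constants, which are far too large for practice. The procedure also stores scatter matrices, so unlike [18] it is not a small-memory algorithm.

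## 6 Appendix

### 6.1 Proof of Lemma 1

Put $\Theta=8\theta$. Every stage opens with $\lambda_K(A_0)<\theta$.

*Number of stages.* Consider a separator after which the epoch continues. Since (2.2) fails with this point included, there is a vector $u$ with $u^\top(A_0+\Theta I)^{-1}u\ge1/4$ and $A':=A_0+uu^\top\preceq A$, where $A$ includes the separator. Hence
$$\prod_{i=1}^d\frac{\lambda_i(A')+\Theta}{\lambda_i(A_0)+\Theta}\ge\frac54 .$$
By interlacing, $\lambda_{i+1}(A')\le\lambda_i(A_0)$. The factors with $i\ge K$ therefore have product at most $(\lambda_K(A')+\Theta)/\Theta\le9/8$.

So $\prod_{i<K}(1+\lambda_i(A)/\Theta)$ grows by a factor at least $10/9$ from one stage opening to the next. It stays in $[1,2^{Kh}]$. There are thus at most $7Kh$ such separators, and at most $8Kh$ stages.

*The map $G$.* Write matrices in blocks according to the range and kernel of $P$. Then $A_0=A_{11}\oplus A_{22}$ with $A_{22}\preceq\theta I$, and (2.2) gives
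$$B=\Delta_{22}\preceq\tfrac94\theta I,\qquad\Delta_{11}\preceq\tfrac14(A_{11}+\Theta I)\preceq(A_{11}-\Theta I)_++4\theta I. \tag{6.1}$$
Let $V$ be a projector attaining $\phi_\Theta(A_0+\Delta)$, and put $Z=V_{12}V_{21}$. From $V^2=V$ we get $Z=V_{11}(I-V_{11})$ and $V_{22}\succeq V_{21}V_{12}$. Consequently
$$0\preceq Z\preceq I/4,\qquad V_{11}\preceq I-Z,\qquad\operatorname{tr}V_{22}\ge\operatorname{tr}Z .$$
These facts, together with $A_{22}+\Delta_{22}\preceq4\theta I$, yield
$$\begin{aligned}
\operatorname{tr}V_{11}(A_{11}-\Theta I)&\le\phi_\Theta(A_0)-\operatorname{tr}Z(A_{11}-\Theta I)_+,\\
\operatorname{tr}V_{11}\Delta_{11}&\le\operatorname{tr}\Delta_{11}-\operatorname{tr}Z\Delta_{11},\\
\operatorname{tr}V_{22}(A_{22}+\Delta_{22}-\Theta I)&\le-4\theta\operatorname{tr}Z .
\end{aligned}$$
The three left sides and $2\operatorname{tr}V_{12}\Delta_{21}$ add up to $\phi_\Theta(A_0+\Delta)$. By (6.1),
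$$\phi_\Theta(A_0+\Delta)-\phi_\Theta(A_0)\le\operatorname{tr}\Delta_{11}+2\operatorname{tr}V_{12}\Delta_{21}-2\operatorname{tr}Z\Delta_{11}.$$
This is the claimed inequality for $G=2V_{21}$, and $G^\top G=4Z\preceq I$. If the last sum in the statement is negative, replace $G$ by $0$, which increases the right side. ∎

### 6.2 Proof of Lemma 2

We first analyze a single scan.

**Lemma 4.** *Run the scan at threshold $\mu\ge\tau$ on $z_1,\dots,z_n$, and suppose $m$ vectors are born. Let $B_1=B(n)$, and let $V$ be its spectral projector for the eigenvalues above $\mu$. Then*
$$\sum_{t,j}w_{tj}^2\le\phi_\mu(B_1)-\phi_\mu(B_0)\le2\sum_{t,j}w_{tj}\langle z_t,Vp_j\rangle,\qquad m\tau\le\phi_{\mu-\tau}(B_1)-\phi_\mu(B_0).$$

*Proof.* Let $\mu_j=p_j^\top B(b_j)p_j$. The vectors born at time zero are the eigenvectors of $B_0$ with eigenvalues at least $\mu$. Later vectors have $\mu_j=\mu$ by continuity. Hence $\sum_j(\mu_j-\mu)=\phi_\mu(B_0)$. For $\mu'\le\mu$, testing on the span of the $p_j$ gives
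$$\phi_{\mu'}(B_1)\ge\phi_\mu(B_0)+m(\mu-\mu')+\sum_j\int_{b_j}^n\langle p_j,z(s)\rangle^2ds .$$
The last sum is at least $\sum w_{tj}^2$. Taking $\mu'=\mu$ and $\mu'=\mu-\tau$ proves the first and last inequalities.

For the middle one, let $\Pi(s)$ be the projector of the scan at time $s$, and put
$$D=B_0+\int_0^n\Pi(s)z(s)z(s)^\top\Pi(s)\,ds .$$
Let $v$ be orthogonal to $p_1,\dots,p_{j-1}$. Before time $b_j$, the projector $\Pi(s)$ fixes both $v$ and $p_j$. Afterwards it annihilates $p_j$. Therefore
$$v^\top Dp_j=v^\top B(b_j)p_j=\mu_j\langle v,p_j\rangle .$$
By symmetry, $D=\sum_j\mu_jp_jp_j^\top+\Pi(n)B_1\Pi(n)$. The last term has all its eigenvalues below $\mu$, so $\phi_\mu(D)=\phi_\mu(B_0)$. It follows that
$$\begin{aligned}\phi_\mu(B_1)&=\operatorname{tr}V(D-\mu I)+\int_0^n\big(|Vz|^2-|V\Pi z|^2\big)ds\\&\le\phi_\mu(B_0)+2\int_0^n\langle z,V(I-\Pi)z\rangle\,ds .\end{aligned}$$
The last integral equals $\sum_{t,j}w_{tj}\langle z_t,Vp_j\rangle$. ∎

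*The intervals fit.* On matrices of rank at most $T\le2^h$, we have $0\le\phi_{j\tau}-\phi_{(j+1)\tau}\le2^h\tau$ for $j\ge0$. Shifting the index $a$ in the definition of $F_J$ then gives
$$F_{J-1}-F_J\le2(F_J-F_{J+1})+\tau. \tag{6.2}$$
The choice of $J$ implies $F_J(B_0)-F_{J+1}(B_0)\le K\tau$. Since $B_1$ contains only regular points of the block, $F_J(B_1)\le F_J(B_0)+K\tau$. By monotonicity of $F_{J+1}$, we get $F_J(B_1)-F_{J+1}(B_1)\le2K\tau$.

Let $m_a$ be the number of vectors in scan $a$. Lemma 4 and (6.2) give
$$\tau\sum_a2^{-a}m_a\le F_{J-1}(B_1)-F_J(B_0)\le4K\tau+\tau+K\tau\le6K\tau .$$
The total allotted length is at most $\frac18\sum_a2^{-a}(m_a/K+1)\le1$.

*The number of blocks.* One point adds at most $2|z_t|^2\le\frac92\theta$ to $\Sigma$. By rule (b), $\Sigma\le3K\theta/8$ throughout the epoch. A block with a terminal point has progress above $K\tau$, so there are at most $3\theta/(8\tau)=48Kh^2$ such blocks. Each stage has at most one other block. The total is at most $64Kh^2$.

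*The bound on $S$.* Define
$$\Lambda(B)=\min_{J\ge h+1}\{F_J(B)+K\tau J\}.$$
Since $F_J\ge\phi_{J\tau}\ge\sigma_K-KJ\tau$, we have $\Lambda\ge\sigma_K$. Also $\Lambda(0)=K\tau(h+1)$. By the choice of $J$, the increase of $\Lambda$ over a block is at most its progress. Summing over blocks and stages,
$$S\le\Sigma+8Kh\cdot K\tau(h+1)\le3K\theta/8+K\theta/8 .$$

*The gain.* Consider a block with $n$ regular points, and let $g\ge0$ be their contribution to $H$. The rounding is unbiased and has total variance at most $r^2/4$, so
$$\mathbb E\big[|\tilde w_t|^2\mid w_t\big]\le2|w_t|^2+\theta/T .$$
By (2.3) and orthonormality within the batch,
$$g\ge\frac12\sum_{t,j}\tilde w_{tj}\langle z_t,Vp_j\rangle-\frac1{16}\sum_t|\tilde w_t|^2 .$$
Each batch of scan $a$ is selected with probability $2^{-a}/8$. Summing over the batches and applying Lemma 4 to each scan gives
$$\begin{aligned}\mathbb Eg&\ge\sum_a\frac{2^{-a}}8\Big(\frac14-\frac18\Big)\big[\phi_{(J-a)\tau}(B_1)-\phi_{(J-a)\tau}(B_0)\big]-\frac{n\theta}{16T}\\&=\frac{F_J(B_1)-F_J(B_0)}{64}-\frac{n\theta}{16T}.\end{aligned}$$
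A terminal point contributes $|z_t|^2$ to $H$ and at most $2|z_t|^2$ to $\Sigma$. Under (b), therefore,
$$\mathbb EH\ge\Sigma/64-\theta/16\ge K\theta/300 .$$

Within a block, the vectors (2.3) lie in one subspace of dimension at most $K$. Hence $0\le g\le\sigma_K(B)\le K\theta/2$. The variables $g$ of different blocks are independent, and the contributions of terminal points are deterministic. So
$$\operatorname{Var}H\le(K\theta/2)\,\mathbb EH\le150(\mathbb EH)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(H\ge\mathbb EH/2)\ge1/604$. ∎

### 6.3 Proof of Lemma 3

The unit ball of $\mathbb R^K$ has volume at most $(5/\sqrt K)^K$. In a grid of cubes of diameter $r$, at most $(5\rho+5)^K$ cubes therefore lie within distance $\rho r$ of a given point.

Call a cube of level $q$ *near* if it lies within distance $r_q/\kappa$ of some $Pc_j$. Over all blocks and levels, the number of near cubes is at most
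$$64Kh^2\,(h+1)\,k\,(10/\kappa)^K\le M .$$
Each contributes at most $4^qr_q^2=\beta$ to $\mathcal E$. A point assigned to any other cube satisfies $|y_t-\tilde y_t|\le\kappa\min_j|y_t-Pc_j|$. Thus $\mathcal E\le M\beta+\kappa^2N$, which is the first claim.

A full cube that is not near contributes at least $\beta/\kappa^2=K\theta/M$ to $N$. Under (c) there are at least $2M$ of them, so $N\ge2K\theta$.

An epoch has at most $3M$ full cubes. A used cube of level zero is full, and every other used cube has a full parent. Hence at most $3M(1+2^K)$ cubes are used.

Since $|w_t|\le|z_t|\le\frac32\sqrt\theta$, the rounding uses at most $h+1$ values of $r$. For each of them $|\tilde w_t|\le2r$, which leaves at most $15^K$ codes. Finally, there are at most $72Kh^2$ separators and terminal points. The number of labels is at most
$$3M(1+2^K)(h+1)15^K+72Kh^2\le C^kh^4 .\qquad∎$$

### 6.4 Proof of Proposition 2

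At each trial, choose a unit vector $x_t$ orthogonal to the sum of the points in each current cluster. There are at most $m$ such sums, so this is possible. Every cluster $I$ then satisfies $|\sum_{t\in I}x_t|^2=|I|$ and costs $|I|-1$. Hence $W(\mathcal P_T)\ge T-m$.

Let $u$ be uniform on the unit sphere of $\mathbb R^d$, with $d=m+1$. Since $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4\le3/d^2$, Hölder's inequality gives $\mathbb E|u_1|\ge(3d)^{-1/2}$. So for some $u$,
$$\rho:=\frac1T\sum_t|\langle u,x_t\rangle|\ge(3d)^{-1/2}.$$
The two centers $\pm\rho u$ have cost $T-T\rho^2\le T-T/(3d)$. ∎

### 6.5 Proof of Theorem 2

The initial segment $I_0$ has cost zero. Once it is complete, $L_k(I_0)\ge\delta_0$, because two of its $k+1$ distinct values must share a center. Let $I_r$ be the trials of run $r$ up to time $t$. These sets are deterministic. Theorem 1 and (2.1) give
$$W(\mathcal P_t)\le\sum_{r\ge1}\big(L_k(I_r)+\delta_r\big)\le\sum_{r\ge0}L_k(I_r)\le L_k(t).$$

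For $s\le t$ we have $|x_s|^2\le2\gamma_t^2\delta_0$. So no run is reached beyond the first $r^*$ with $T_{r^*}\ge2t\gamma_t^2$, and $2^{r^*}\le C\log(t\gamma_t)$. Run $r$ opens at most $C^k2^{5r}$ clusters in expectation. Summing over $r\le r^*$ and adding the $k+1$ initial clusters completes the proof. ∎

### 6.6 Proof of Corollary 1

We use the standard comparison of online and offline variances (see [11]). If $x_t$ joins a cluster with $n$ points and centroid $v$, then $W$ increases by $\frac n{n+1}|x_t-v|^2$. The forecaster's loss exceeds this increase by at most $4R^2/(n+1)$. If $x_t$ opens a cluster, the loss is at most $R^2$. Hence
$$\sum_t\ell(\hat{\mathbf c}_t,x_t)\le W(\mathcal P_T)+4R^2|\mathcal P_T|(1+\log T),$$
and Theorem 1 applies. ∎

### 6.7 Proof of Proposition 3

Write $\mathsf L=\log(TR^2/\delta)$. Constant factors in $\varepsilon$ and $\delta$ are absorbed by rescaling.

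*A basic procedure.* We first obtain expected cost $(1+\varepsilon)L_k(T)+\delta$ with $Ck^2d\varepsilon^{-1}\mathsf L^2$ expected clusters. Let $\mathcal C$ be the set of $k$-tuples from a $\sqrt{\delta/T}$-net of the ball of radius $R$, with $\log|\mathcal C|\le D:=Ckd\mathsf L$. Rounding the optimal centroids shows that some element of $\mathcal C$ has total loss at most $L':=L_k(T)+\delta$.

Work in phases with budgets $b=\delta,2\delta,4\delta,\dots$. Let $S_t(\mathbf c)$ be the loss of $\mathbf c$ in the current phase, including $x_t$. If $\min_{\mathcal C}S_t>b$, give $x_t$ its own label and end the phase. Otherwise put
$$\nu=\frac D{\varepsilon b},\qquad Z_t=\sum_{\mathbf c\in\mathcal C}e^{-\nu S_t(\mathbf c)},\qquad\rho_t=e^{-\nu S_t}/Z_t .$$
A phase starts with a uniformly drawn codebook. At trial $t$, keep the current $\mathbf c$ with probability $e^{-\nu\ell(\mathbf c,x_t)}$, and otherwise redraw it from $\rho_t$. Each draw opens $k$ new labels, and $x_t$ takes the label of its nearest center.

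By induction, the codebook used at trial $t$ has law $\rho_t$, and it is redrawn with probability $1-Z_t/Z_{t-1}$. This probability is at most $\log(Z_{t-1}/Z_t)$. By Jensen's inequality, so is $\nu\,\mathbb E_{\rho_t}\ell(\mathbf c,x_t)$.

Over a phase, excluding its closing point, these logarithms sum to at most $\nu\min S+D$. The phase thus has expected cost at most $\min S+\varepsilon b$ and at most $2D/\varepsilon$ expected redraws. There are at most $C\mathsf L$ phases. Their minima sum to at most $L'$ and their budgets to at most $4L'$. This proves the claim.

*Part 1.* By the Johnson–Lindenstrauss lemma [9], a random linear map into dimension $C\varepsilon^{-2}\mathsf L$ preserves all squared distances among $0,x_1,\dots,x_T$ within $1\pm\varepsilon$, except with probability $\delta/(TR^2)$. The cost of any partition is a nonnegative combination of these squared distances. Apply the basic procedure to the images with radius $2R$, giving any image outside that ball its own label. On the exceptional event, the cost is at most $TR^2$ and there are at most $T$ clusters.

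*Part 2.* In each optimal cluster, let $s_t$ be the centered coordinate along a principal direction. Then $v=\sum s_t^2$ is at least a fraction $1/d$ of the cost of that cluster. Round $s_t$ toward zero in $\{0\}\cup\{\pm2^j\sqrt{v/(4T)}:j\ge0\}$. This uses at most $C\log T$ values and has squared error at most $v/2$.

Splitting each cluster by these values shows that $L_{k'}(T)\le(1-\frac1{2d})L_k(T)$ for $k'=\lceil Ck\log T\rceil$. Apply the basic procedure with $k'$ centers and $\varepsilon=1/(2d)$. ∎
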